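# On the local cost of the single loop in a maximal correlation algorithm: the sharp factors $k$, $k^{3/2}$ and $k^2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximal correlation algorithm of Breiman and Friedman makes a number of sweeps through $k$ subspaces between two updates of the response. Its single-loop version, with one sweep, was reported to perform better, and Ritov (1987) showed that it converges exponentially fast. We determine how much the single loop can lose near an optimum, assuming a simple isolated top eigenvalue and a strictly contracting sweep. The worst loss is of order $k$ against an accurate inner loop, of order $k^{3/2}$ against the best fixed number of sweeps, and of order $k^2$ against the best varying number. Each order is attained by finite dimensional examples. With Ritov's symmetric sweep, the single loop is within a factor 8 of every schedule of symmetric sweeps, but it is still slow in these examples.

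## 1. Introduction.

Consider closed subspaces $S_0,\dots,S_k$ of a real Hilbert space $H$, with orthogonal projections $P_0,\dots,P_k$. Write $S$ for the closure of $S_1+\cdots+S_k$ and $P$ for the projection on $S$. The maximal correlation problem is to

$$\text{minimize } \|u-v\|^2 \text{ over } u\in S,\ v\in S_0,\ \|v\|=1. \tag{1.1}$$

In regression, $S_0$ consists of the centered functions of a response $Y$, and $S_i$ of those of a predictor $X_i$.

The algorithm of Breiman and Friedman (1985) alternates two operations. It sets $v=P_0u/\|P_0u\|$, and then it improves $u$ by applying the *sweep*

$$T=(I-P_k)\cdots(I-P_1) \tag{1.2}$$

to the residual $u-v$. A step with $m$ sweeps takes $u$ to

$$F_m(u)=T^mu+(I-T^m)PP_0u/\|P_0u\|. \tag{1.3}$$

The double-loop algorithm takes $m$ large. The single-loop algorithm takes $m=1$, and Breiman and Friedman found it faster in practice. Ritov (1987) proved its exponential convergence under compactness and closedness assumptions. He also proved that the limit is optimal for an open dense set of starting points when $T$ is replaced by a damped form of the symmetric sweep $T^*T$.

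Ritov's theorem does not compare the rate of the single loop with that of other choices of $m$. One might hope that, sweep for sweep, the single loop is never much worse, since it always works with the current best response. We show that it can be much worse, and we find the exact order of the loss near the optimum. There are three answers, $k$, $k^{3/2}$ and $k^2$, according to the freedom allowed in choosing $m$. The upper bounds hold problem by problem, with absolute constants. The examples have nearly collinear predictors and a small spectral gap, so they do not conflict with good performance on ordinary data. All our statements are local, like the rate estimate in Ritov's Lemma 4.

The linearization of (1.3) is a two-stage iteration of the kind studied by Nichols (1973) and Lanzkron, Rose and Szyld (1991). The closest quantitative results that we know concern the order of the projections. Sun and Ye (2021) showed that cyclic coordinate descent can be slower than its randomized version by a factor of order $k^2$. Gaitonde and Mossel (2024) bounded the spectral gap of a cyclic product sharply in terms of that of a random scan, and gave a polynomial converse. Our upper bound $k^2$ is a result of the same kind. In our comparisons, however, the competitor uses the very same sweep and only omits updates of the response. To our knowledge the exponents $1$ and $3/2$, and all three examples, are new. Borrowed devices are credited where they are used.

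## 2. Preliminaries.

Regard $T$ and $Q=PP_0P$ as operators on $S$. Our assumptions are:

**B1:** $\sigma_0=\|Q\|>0$ is a simple isolated eigenvalue of $Q$, with unit eigenvector $\xi$.

**B2:** $\|T\|<1$.

B1 holds if $Q\ne0$ is compact and the solution of (1.1) is unique up to sign. B2 is the conclusion of Ritov's Lemma 1. It is automatic in finite dimension, because $\|Tx\|=\|x\|$ forces $x$ to be orthogonal to $S_1,\dots,S_k$.

The minimum in (1.1) is $1-\sigma_0$, and it is attained at $u^*=\sigma_0^{1/2}\xi$. The *excess* of $u$ over the minimum is
$$\mathcal E(u)=\|u\|^2-2\|P_0u\|+\sigma_0 .$$

A *schedule* is a sequence $\mathbf m=(m_1,\dots,m_J)$, $J\ge1$, of positive integers. Its *cost* is the number of sweeps, $\sum m_j$, and $F_{\mathbf m}=F_{m_J}\circ\cdots\circ F_{m_1}$. Updates of the response are free, which favors the single loop.

The *count* of a class of schedules is the least $N$ with this property: for every $u$ in some neighborhood of $u^*$, some $\mathbf m$ in the class has cost at most $N$ and satisfies
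$$\mathcal E(F_{\mathbf m}(u))\le \mathcal E(u)/16 .$$
The schedule may depend on $u$, so adaptive rules are covered. We consider four classes.

| Class | Condition on $\mathbf m$ | Count |
|---|---|---|
| single loop | $m_j=1$ for all $j$ | $N_1$ |
| accurate | $\Vert T^{m_j}\Vert\le 1/2$ for all $j$ | $N_{\rm acc}$ |
| fixed | $m_1=\cdots=m_J$ | $N_{\rm fix}$ |
| unrestricted | none | $N_{\rm all}$ |

Put
$$B=\sigma_0^{-1}Q-\xi\xi^*,\qquad M=I-B,\qquad L_m=I-(I-T^m)M,$$
and $L_{\mathbf m}=L_{m_J}\cdots L_{m_1}$. By B1, $B\ge0$ and $\|B\|<1$. Hence $\langle x,y\rangle_M=\langle Mx,y\rangle$ is an equivalent inner product on $S$. The corresponding vector and operator norms are written $\|\cdot\|_M$, and $\rho$ denotes spectral radius.

**Proposition 1.**

i) $\mathcal E(u^*+x)=\|x\|_M^2+o(\|x\|^2)$. The map $F_m$ fixes $u^*$ and has derivative $L_m$ there.

ii) If $r=Mx$ and $\Delta=x-L_mx=(I-T^m)r$, then
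$$\|x\|_M^2-\|L_mx\|_M^2=\|r\|^2-\|T^mr\|^2+\langle B\Delta,\Delta\rangle. \tag{2.1}$$
In particular $\|L_m\|_M<1$.

iii) If a class has count $N$, then for every $x\in S$ it contains a schedule of cost at most $N$ with $\|L_{\mathbf m}x\|_M\le\|x\|_M/4$. Conversely, if it contains a schedule with $\|L_{\mathbf m}\|_M<1/4$, its count is at most the cost of that schedule.

**Proof.**

i) The function $\varphi(u)=\|P_0u\|=\langle Qu,u\rangle^{1/2}$ is smooth near $u^*$, with gradient $Qu/\varphi(u)$. At $u^*$ its value, gradient and Hessian are $\sigma_0$, $u^*$ and $B$. Substitute these in the formula for $\mathcal E$ and in $F_m(u)=T^mu+(I-T^m)\nabla\varphi(u)$.

ii) The left side of (2.1) is $2\langle r,\Delta\rangle-\|\Delta\|^2+\langle B\Delta,\Delta\rangle$, and $T^mr=r-\Delta$. The norm bound follows from B2 and the invertibility of $M$.

iii) Only finitely many schedules have cost at most $N$. One of them therefore serves for $u=u^*+tx$ along a sequence $t\to0$, and (i) gives the first claim. The converse follows directly from (i). ∎

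Thus all four counts are finite. The proof used nothing about $T$ except B2, so it applies also to $T^*$ and $T^*T$.

## 3. Main result.

**Theorem.**

i) Under B1 and B2,
$$N_1\le 64\min\{\,k\,N_{\rm acc},\ k^{3/2}N_{\rm fix},\ k^2N_{\rm all}\,\}.$$

ii) There are absolute constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, and let $\gamma=1$, $3/2$ or $2$ for the accurate, fixed or unrestricted class respectively. There are a problem satisfying B1 and B2, with $\dim S_0\le5$ and $\dim S_1=\cdots=\dim S_k=1$, and a schedule $\mathbf m$ in the class, of cost $N$, such that
$$\|L_{\mathbf m}\|_M<\tfrac14,\qquad \rho(L_1)\ge\exp\{-1/(ck^\gamma N)\}. \tag{3.1}$$
The count of the class is then at most $N$, while $N_1\ge ck^\gamma N$.

For $\gamma=3/2$ and $\gamma=2$, (3.1) can also be achieved, with B1, B2 and $Q$ compact, when $S_0,\dots,S_k$ consist of all centered square integrable functions of jointly Gaussian $Y,X_1,\dots,X_k$. Here the $X_i$ are scalar and $Y$ has dimension at most 5.

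iii) Assume B1 and B2, and let a superscript $s$ indicate that $T$ is replaced by $T^*T$. Then $N_1^s\le 8N^s_{\rm all}$. On the other hand, fix any $\alpha_1,\alpha_2,\ldots\in[0,1]$. If $n$ steps of the damped iteration $u_j=(1-\alpha_j)u_{j-1}+\alpha_jF_1^s(u_{j-1})$ give $\mathcal E(u_n)\le\mathcal E(u_0)/16$ for all $u_0$ near $u^*$, then $n\ge(N_1-1)/2$.

The loss in (ii) affects the exponential rate itself. Repeating $\mathbf m$ near $u^*$ divides the excess by at least 16 every $N$ sweeps. By Proposition 1(i), any single-loop bound $\mathcal E(u_n)\le Kb^n\mathcal E(u_0)$ that is valid for all $n$ and all $u_0$ near $u^*$ must have $b\ge\rho(L_1)^2\ge\exp\{-2/(ck^\gamma N)\}$. The iteration in (iii) is Ritov's modified algorithm, so the lower bounds on $N_1$ apply to it too, up to a constant.

Lemmas 1–3 give parts (i) and (iii), and Lemmas 4–7 give part (ii).

In Lemmas 1–3, $T$ stands either for the sweep (1.2), with $\kappa=k$, or for the symmetric sweep, with $\kappa=1$. Put $W=I-T$ and define Hilbert norms $d$ and $d_*$ by
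$$d(x)^2=\|x\|^2-\|Tx\|^2,\qquad d_*(x)^2=\|x\|^2-\|T^*x\|^2 .$$

**Lemma 1.** For $x,y\in S$ and $n\ge1$:

i) $|\langle Wx,y\rangle|\le\kappa\, d(x)\min\{d(y),d_*(y)\}$.

ii) $\|x-T^nx\|^2\le4\kappa(\|x\|^2-\|T^nx\|^2)$.

**Proof.**

i) For (1.2), let $g_i(x)=P_i(I-P_{i-1})\cdots(I-P_1)x\in S_i$. Then $Wx=\sum g_i(x)$ and $d(x)^2=\sum\|g_i(x)\|^2$. The vector $y-\sum_{l\le i}g_l(y)$ is orthogonal to $S_i$. Hence
$$|\langle Wx,y\rangle|=\Big|\sum_{l\le i}\langle g_i(x),g_l(y)\rangle\Big|\le\sum_i\|g_i(x)\|\sum_l\|g_l(y)\|\le k\,d(x)d(y).$$
Sweeping $y$ in the reverse order gives a sum over $l\ge i$, and the same bound with $d_*(y)$. For the symmetric sweep, $0\le W\le I-T^2$ and $d=d_*$, so the Schwarz inequality suffices.

ii) We compare all iterates with the one that moves least, a device that goes back to Sakai (1995). Let $x_i=T^ix$, and let $l$ minimize $d(x_i)$ over $0\le i<n$. By (i),
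$$|\langle x_i-x_{i+1},x_l\rangle|\le\kappa\, d(x_i)^2,\qquad 0\le i<n.$$
Put $D'=\sum_{i<l}d(x_i)^2$ and $D''=\sum_{l\le i<n}d(x_i)^2$. Then
$$\|x_0-x_l\|^2=D'-2\langle x_0-x_l,x_l\rangle\le(2\kappa+1)D',$$
$$\|x_l-x_n\|^2=-D''+2\langle x_l-x_n,x_l\rangle\le(2\kappa-1)D''.$$
The triangle and Schwarz inequalities give $\|x_0-x_n\|^2\le4\kappa(D'+D'')$. ∎

We compare the different counts through the quantity
$$\Lambda=\|(I-L_1)^{-1}\|_M=\sup\{|\langle W^{-1}x,y\rangle|:\ \|x\|_M\le1,\ \|y\|_M\le1\}.$$
The two expressions agree because $I-L_1=WM$. This is the analogue of the relaxation time of a nonreversible chain in Chatterjee (2025), which Gaitonde and Mossel also use.

**Lemma 2.** $N_1\le4\kappa\Lambda$.

**Proof.** The adjoint of $L=L_1$ for $\langle\cdot,\cdot\rangle_M$ is $L^\dagger=I-W^*M$. Applying (2.1) to $T$ and to $T^*$ gives
$$\sum_{i\ge0} d(ML^ix)^2\le\|x\|_M^2,\qquad \sum_{i\ge0} d_*(M(L^\dagger)^iy)^2\le\|y\|_M^2 .$$
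By Lemma 1(i) and the Schwarz inequality,
$$(n+1)\,|\langle(I-L)L^nx,y\rangle_M|=\Big|\sum_{i=0}^n\langle WML^ix,\,M(L^\dagger)^{n-i}y\rangle\Big|\le\kappa\|x\|_M\|y\|_M . \tag{3.2}$$
Hence $\|L^n\|_M\le\kappa\Lambda/(n+1)$. Take $n=\lfloor4\kappa\Lambda\rfloor$, which is positive since $\Lambda\ge1/2$, and use Proposition 1(iii). ∎

For products of projections, Jeong et al. (2023) obtained estimates of the type (3.2) from the numerical range.

**Lemma 3.** $\Lambda\le\frac{16}{9}\min\{6N_{\rm acc},\ 9\kappa^{1/2}N_{\rm fix},\ \kappa N_{\rm all}\}$.

**Proof.** Fix one of the three classes, with count $N$. Let $\mathcal D$ be the set of vectors $a=x-L_{\mathbf m}x$ such that $\|x\|_M\le1$, $\|L_{\mathbf m}x\|_M\le1/4$, and $\mathbf m$ is in the class and costs at most $N$.

By Proposition 1(iii), each point of the unit ball of $\|\cdot\|_M$ is within $1/4$ of $\mathcal D$. The norm of a bounded linear functional is therefore at most $4/3$ times the supremum of its modulus on $\mathcal D$. Using this in each variable,
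$$\Lambda\le\tfrac{16}{9}\sup\{|\langle W^{-1}a,a'\rangle|:\ a,a'\in\mathcal D\}. \tag{3.3}$$

For $a\in\mathcal D$ put $x_0=x$, $x_j=L_{m_j}x_{j-1}$, and
$$r_j=Mx_{j-1},\qquad \Delta_j=(I-T^{m_j})r_j,\qquad D_j=\sum_{0\le i<m_j}d(T^ir_j)^2 .$$
Then $a=\sum\Delta_j$, and (2.1) gives $\sum_j(D_j+\langle B\Delta_j,\Delta_j\rangle)\le1$. Also
$$z:=W^{-1}a=\sum_{j=1}^J\ \sum_{0\le i<m_j}T^ir_j$$
is a sum of at most $N$ terms. The triangle and Schwarz inequalities yield
$$d(z)^2\le N,\qquad \|a\|^2=\|a\|_M^2+\langle Ba,a\rangle\le\tfrac{25}{16}+J\le3J. \tag{3.4}$$
Primes will denote the same objects for $a'$. It remains to bound $|\langle z,a'\rangle|$.

*Unrestricted schedules.* By Lemma 1(i) and (3.4), $|\langle z,a'\rangle|=|\langle Wz',z\rangle|\le\kappa N$.

*Accurate schedules.* Let $m_*$ be the least positive integer with $\|T^{m_*}\|\le1/2$. Then $J,J'\le N/m_*$. The operator $W^{-1}=(I-T^{m_*})^{-1}\sum_{i<m_*}T^i$ has norm at most $2m_*$. By (3.4), $|\langle z,a'\rangle|\le2m_*\|a\|\|a'\|\le6N$.

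*Fixed schedules.* Let $m$ and $m'$ be the two inner lengths, and suppose first that $m\le m'$. Lemma 1(ii) gives $\|T^ir_j-r_j\|\le2(\kappa D_j)^{1/2}$ for $i<m$. Therefore
$$\Big\|z-m\sum_jr_j\Big\|\le2m(\kappa J)^{1/2}.$$
Moreover $|\langle r_j,a'\rangle|=|\langle x_{j-1},a'\rangle_M|\le5/4$. Since $mJ\le N$ and $mJ'\le N$,
$$|\langle z,a'\rangle|\le\tfrac54mJ+2m(3\kappa JJ')^{1/2}\le\big(\tfrac54+2\sqrt{3\kappa}\big)N. \tag{3.5}$$
If $m>m'$, the final bound in (3.5) holds for $|\langle z',a\rangle|$ instead. The identity $W+W^*=(I-T^*T)+W^*W$ and (3.4) give
$$|\langle z,a'\rangle+\langle z',a\rangle|\le d(z)d(z')+\|a\|\|a'\|\le4N .$$
In both cases $|\langle z,a'\rangle|\le(21/4+2\sqrt{3\kappa})N\le9\kappa^{1/2}N$.

The lemma now follows from (3.3). ∎

**Proof of parts (i) and (iii).** Lemmas 2 and 3 with $\kappa=k$ give (i). With $\kappa=1$ they give $N_1^s\le\frac{64}{9}N^s_{\rm all}$.

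From now on $T$ is the sweep (1.2). The operator $L_1^s=I-(I-T^*T)M$ is self adjoint for $\langle\cdot,\cdot\rangle_M$, and (2.1) gives
$$\|L_1x\|_M^2\le\|x\|_M^2-d(Mx)^2=\langle L_1^sx,x\rangle_M\le\|x\|_M^2 .$$
So $\beta=\|L_1^s\|_M$ belongs to its spectrum, and $\|L_1\|_M^2\le\beta\le1$. The derivative at $u^*$ of $n$ damped steps is $\prod_j\{(1-\alpha_j)I+\alpha_jL_1^s\}$. Its norm is at least $\prod_j(1-\alpha_j+\alpha_j\beta)\ge\beta^n$. Under the hypothesis of (iii) this norm is at most $1/4$. Hence $\|L_1^{2n+1}\|_M<1/4$, and $N_1\le2n+1$. ∎

We turn to the examples. When the spectral gap is small, the iteration reduces to a linear flow on a few slow directions. The next lemma identifies that flow.

**Lemma 4.** Let $S$ be finite dimensional, let $\|T\|<1$, and let $\Psi$ be an injective linear map from a Euclidean space into $S$. Put
$$M=(I+h^{-1}\Psi\Psi^*)^{-1},\qquad U=\Psi(\Psi^*\Psi)^{-1/2},\qquad V_l=\Psi^*(I-T^l)^{-1}\Psi ,$$
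and $L_l=I-(I-T^l)M$. If $l$ is fixed, $h\downarrow0$ and $nh\to\tau>0$, then
$$M^{1/2}L_l^nM^{-1/2}\to U\exp(-\tau V_l^{-1})U^* .$$

**Proof.** The symmetric part of $(I-T^l)^{-1}$ is positive definite, so $V_l$ is invertible. Let $\Pi=UU^*$ be the projection on the range of $\Psi$. Since $M^{1/2}\to I-\Pi$,
$$K_h:=M^{1/2}L_lM^{-1/2}=I-M^{1/2}(I-T^l)M^{1/2}\to\Pi+(I-\Pi)T^l(I-\Pi).$$
The last summand has norm less than 1. Hence the Riesz projection $\Pi_h$ of $K_h$ for a small fixed circle around 1 tends to $\Pi$. Also $K_h(I-\Pi_h)$ tends to that summand, so $K_h^n(I-\Pi_h)\to0$.

Next, $(\Psi\Psi^*)^{1/2}=U\Psi^*=\Psi U^*$, and therefore
$$h(I-K_h)^{-1}=(hI+\Psi\Psi^*)^{1/2}(I-T^l)^{-1}(hI+\Psi\Psi^*)^{1/2}\to UV_lU^* .$$
Thus $h(I-K_h)^{-1}\Pi_h+I-\Pi_h$ has the invertible limit $UV_lU^*+I-\Pi$. Taking inverses shows that
$$G_h:=h^{-1}(I-K_h)\Pi_h\to UV_l^{-1}U^* .$$
Finally $K_h^n\Pi_h=(I-hG_h)^n\Pi_h\to U\exp(-\tau V_l^{-1})U^*$. ∎

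Let $k\ge49$, let $q$ be the largest even integer with $12q<k$, and put
$$\varepsilon=\tan(\pi/q).$$
Then $\varepsilon$ is of order $1/k$. We write $\mathrm i=\sqrt{-1}$, and regard complex spaces as real ones with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

A *model* consists of an injective complex linear map $\Phi:\mathbb C^\nu\to\mathbb C^p$, with $\nu\le2$ and $p\le3$, and a $p\times p$ matrix
$$\Gamma=(\varepsilon+\mathrm i)A+A',$$
where $A,A'$ are Hermitian and nonnegative and $\varepsilon A+A'$ is positive definite. Define
$$Z=\Phi^*\Gamma^{-1}\Phi,\qquad \hat Z=\Phi^*(I-e^{-\Gamma})^{-1}\Phi . \tag{3.6}$$
Both matrices have positive definite Hermitian part, so both are invertible. The matrix $Z$ will govern the single loop, and $\hat Z$ the loop with $m$ sweeps.

**Lemma 5.** Suppose that a model has the following two properties.

(a) $Z^{-1}$ has an eigenvalue with real part less than $\delta$.

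(b) Some finite product of factors $\exp(-\tau_jZ^{-1})$ or $\exp(-\tau_j\hat Z^{-1})$, with $\tau_j>0$ and $\sum\tau_j=\tau$, has norm less than $1/4$.

Then there are a problem satisfying B1 and B2, with $\dim S_0\le5$ and $S_1,\dots,S_k$ one dimensional, an integer $m$, and a schedule $\mathbf m$ of cost $N$, such that
$$\|L_{\mathbf m}\|_M<1/4,\qquad \rho(L_1)^N>e^{-\delta\tau}.$$
The schedule has a run of ones for each factor of the first kind and a run of $m$'s for each factor of the second kind. If $\|e^{-\Gamma}\|<1/2$, one can also arrange that $\|T^m\|\le1/2$.

**Proof.** *The predictors.* We use the fact that a closed chain of projections can rotate the phase of a vector with little loss of length (Pancharatnam, 1956). Let $\omega=e^{-2\pi\mathrm i/q}$, so that $1-\omega=(\varepsilon+\mathrm i)\sin(2\pi/q)$. For large $m$ the matrices
$$A_1=\frac{A}{qm\sin(2\pi/q)},\qquad A_2=\frac{A'}{2qm},\qquad A_0=I-A_1-A_2$$
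are nonnegative. Define isometries $\psi_j:\mathbb C^p\to\mathbb C^{3p}$ by
$$\psi_jx=\big(A_0^{1/2}x,\ \omega^{-j}A_1^{1/2}x,\ (-1)^jA_2^{1/2}x\big).$$
Then $\psi_q=\psi_0=:\psi$, and for every $j$,
$$\psi_j^*\psi_{j-1}=A_0+\omega A_1-A_2=I-\frac{\Gamma}{qm}=:C. \tag{3.7}$$

For $j=1,\dots,q$ in turn, list the lines spanned by a real orthonormal basis of $(\psi_j\mathbb C^p)^\perp\subset\mathbb C^{3p}$. This gives $4pq<k$ lines. Complete the list $S_1,\dots,S_k$ with lines orthogonal to $\mathbb C^{3p}$ and to each other, and let $\xi$ be a unit vector on one of the added lines.

The product (1.2) vanishes on the added lines and equals $\psi_q\psi_q^*\cdots\psi_1\psi_1^*$ on $\mathbb C^{3p}$. Its range lies in $\psi\mathbb C^p$, and (3.7) gives
$$T\psi=\psi C^q,\qquad \|T^m\|\le\|C^{q(m-1)}\| .$$
As $m\to\infty$ we have $m(I-C^q)\to\Gamma$, while $C^{qm}$ and $C^{q(m-1)}$ tend to $e^{-\Gamma}$. This gives the last assertion of the lemma for large $m$. It also shows that $I-C^q$ is invertible for large $m$. So $\psi\mathbb C^p$ lies in the range of $I-T$, and hence in $S$.

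Take $\Psi=\psi\Phi$. Then $V_l=\Phi^*(I-C^{ql})^{-1}\Phi$, so that $V_1/m\to Z$ and $V_m\to\hat Z$. Fix $m$ so large that (a) and (b) hold with $V_1/m$ and $V_m$ in place of $Z$ and $\hat Z$.

*The response.* For $h>0$ let $M$ be as in Lemma 4. The operator $I-M$ is nonnegative, has rank $2\nu$ and norm less than 1, and annihilates $\xi$. Write
$$\tfrac12(\xi\xi^*+I-M)=\sum_{j=0}^{2\nu}\sigma_j\xi_j\xi_j^*$$
with $\xi_j$ orthonormal, $\xi_0=\xi$ and $\sigma_0=1/2$. Adjoin orthonormal vectors $\xi_j'$ orthogonal to $S$, and let $S_0$ be spanned by the vectors $\sigma_j^{1/2}\xi_j+(1-\sigma_j)^{1/2}\xi_j'$. Then $Q$ is the displayed operator. So B1 holds and $M$ is the operator of Section 2. B2 holds because $S$ is finite dimensional.

*The schedule.* Read the product in (b) from right to left. Replace a factor $\exp(-\tau_jZ^{-1})$ by $m\lceil\tau_j/h\rceil$ ones, and a factor $\exp(-\tau_j\hat Z^{-1})$ by $\lceil\tau_j/h\rceil$ entries equal to $m$. By Lemma 4, $\|L_{\mathbf m}\|_M$ has a limit less than $1/4$ as $h\to0$. The cost satisfies $Nh\to m\tau$. By Lemma 4 and continuity of the spectral radius of a matrix,
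$$\rho(L_1)^N\to\rho\big(\exp\{-\tau(V_1/m)^{-1}\}\big)>e^{-\delta\tau}.$$
Every sufficiently small $h$ therefore works. ∎

**Lemma 6.** There is an absolute constant $K$ such that, for all sufficiently small $\varepsilon$, each of the following is achieved by a model satisfying (a) and (b).

i) $\delta\tau\le K\varepsilon$, the product in (b) is $\exp(-\tau\hat Z^{-1})$, and $\|e^{-\Gamma}\|<1/4$.

ii) $\delta\tau\le K\varepsilon^{3/2}$, and the product in (b) is $\exp(-\tau\hat Z^{-1})$.

iii) $\delta\tau\le K\varepsilon^2$.

**Proof.**

i) Here the inner loop damps every direction, while the single loop sees an almost pure rotation. Take
$$A=s\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad A'=s\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad \Phi=\begin{pmatrix}1\\1\end{pmatrix}.$$
For $s=1$, an eigenvalue of $\mathrm iA+A'$ with unit eigenvector $v$ has real part $|v_2|^2$. This is positive because $(1,0)^{\mathsf T}$ is not an eigenvector. We can therefore fix an absolute $s>0$ such that $\|e^{-\Gamma}\|<1/4$ at $\varepsilon=0$, and hence for all small $\varepsilon$.

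Since $\Gamma(1,0)^{\mathsf T}=s(\varepsilon+\mathrm i)\Phi$, we have $Z^{-1}=s(\varepsilon+\mathrm i)$. So (a) holds with $\delta=2s\varepsilon$. Further, $\|(I-e^{-\Gamma})^{-1}-I\|\le1/3$. Hence $|\hat Z-2|\le2/3$ and $\operatorname{Re}\hat Z^{-1}\ge(4/3)/(8/3)^2=3/16$. So (b) holds with $\tau=8$.

ii) Put $\eta=\varepsilon^{1/2}$. We use two rotations which, in $m$ sweeps, turn through the angles $\eta$ and $2\pi-\eta$. Seen only once every $m$ sweeps, they appear opposite and cancel. Take
$$A=\operatorname{diag}(\eta,\,2\pi-\eta),\qquad A'=0,\qquad \Phi=(1,1)^{\mathsf T}.$$
Then $Z^{-1}=(\varepsilon+\mathrm i)\,\eta\,(1-\eta/(2\pi))$, so (a) holds with $\delta=\varepsilon^{3/2}$.

The diagonal entries of $\Gamma$ are $\zeta_1$ and $2\pi\mathrm i+\zeta_2$, where
$$\zeta_1=\mathrm i\eta+\eta^3,\qquad \zeta_2=-\mathrm i\eta+2\pi\eta^2-\eta^3 .$$
We have $1/\zeta_1=-\mathrm i/\eta+O(\eta)$ and $1/\zeta_2=\mathrm i/\eta+2\pi+O(\eta)$. Since $(1-e^{-\zeta})^{-1}=1/\zeta+1/2+O(\zeta)$,
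$$\hat Z=1+2\pi+O(\eta).$$
As $12/(1+2\pi)>\log4$, (b) holds with $\tau=12$.

iii) Here the single loop has a slow mode and a fast mode, and switching between the two loops moves the error from the first to the second. The two kinds of run act almost as reflections in two nearby lines. Their product is a small rotation, as in the search algorithm of Grover (1996).

Let
$$E=\operatorname{diag}(1/\varepsilon,\,\varepsilon),\qquad f=\frac{(\varepsilon,1)^{\mathsf T}}{\sqrt{1+\varepsilon^2}},\qquad w=\frac{(1,-\varepsilon)^{\mathsf T}}{\sqrt{1+\varepsilon^2}} .$$
For $\theta>0$ take $\nu=2$, $p=3$ and
$$A=\operatorname{diag}(\theta,\theta,0),\qquad A'=\operatorname{diag}(0,0,\theta^{-2}),\qquad \Phi x=\big(\theta^{1/2}E^{1/2}x,\ \theta^{-1/2}w^*x\big).$$
Put $Z_0=E/(\varepsilon+\mathrm i)$. By (3.6), as $\theta\to0$ with $\varepsilon$ fixed,
$$Z=Z_0+\theta ww^*,\qquad \hat Z=Z_0+\theta^{-1}ww^*+o(1).$$
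Inverting $\hat Z$ in the orthonormal basis $f,w$, we obtain
$$Z^{-1}\to(\varepsilon+\mathrm i)\operatorname{diag}(\varepsilon,1/\varepsilon),\qquad 
\hat Z^{-1}\to\frac{ff^*}{f^*Z_0f}=(\varepsilon+\mathrm i)\frac{1+\varepsilon^2}{2\varepsilon}ff^* .$$
Thus (a) holds with $\delta=2\varepsilon^2$ for small $\theta$.

Set $\tau_1=\pi\varepsilon$ and $\tau_2=2\pi\varepsilon/(1+\varepsilon^2)$. As $\theta\to0$, the factors $\exp(-\tau_1Z^{-1})$ and $\exp(-\tau_2\hat Z^{-1})$ tend to
$$R_1=\operatorname{diag}\big(e^{-\pi\varepsilon^2(\varepsilon+\mathrm i)},\,-e^{-\pi\varepsilon}\big)=\begin{pmatrix}1&0\\0&-1+\pi\varepsilon\end{pmatrix}+O(\varepsilon^2),$$
$$R_2=I-(1+e^{-\pi\varepsilon})ff^*=\begin{pmatrix}1&-2\varepsilon\\-2\varepsilon&-1+\pi\varepsilon\end{pmatrix}+O(\varepsilon^2).$$
Consequently
$$R_2R_1=I-\varepsilon G+O(\varepsilon^2),\qquad G=\begin{pmatrix}0&-2\\2&2\pi\end{pmatrix}.$$
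The eigenvalues $\pi\pm\sqrt{\pi^2-4}$ of $G$ are positive. Fix an absolute $s>0$ with $\|e^{-sG}\|<1/4$, and let $n=\lceil s/\varepsilon\rceil$. Then $(R_2R_1)^n\to e^{-sG}$ as $\varepsilon\to0$.

So for each small $\varepsilon$ we can choose $\theta$ so small that (a) holds and
$$\big\|\{\exp(-\tau_2\hat Z^{-1})\exp(-\tau_1Z^{-1})\}^n\big\|<1/4 .$$
This is (b), with $\tau=n(\tau_1+\tau_2)\le3\pi(s+1)$. ∎

**Lemma 7.** The two inequalities of Lemma 5 can also be achieved, by a schedule of the same form, in a Gaussian problem as described in part (ii) of the Theorem.

**Proof.** Take the problem constructed in Lemma 5, with $m$ fixed and $h$ still free. Let $a_i$ be a unit vector in $S_i$, and let $\chi$ be a standard Gaussian vector in $S_0+S$. Put $X_i=\langle\chi,a_i\rangle$ and $Y=P_0\chi$.

We use the Wiener chaos decomposition (Janson, 1997, Chapter 4). The centered square integrable functions of $\chi$ form the orthogonal sum, over levels $n\ge1$, of the $n$-th symmetric tensor powers of $S_0+S$. On level $n$, conditional expectation given $P_i\chi$ acts as $P_i^{\otimes n}$. So the linear operators of the new problem split over the levels, and level 1 is the old problem.

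On level $n$ the predictor space is spanned by $a_1^{\otimes n},\dots,a_k^{\otimes n}$. It lies in $S^{\otimes n}$, so there the new $Q$ has finite rank and norm at most $\|PP_0P\|^n=2^{-n}$. Hence the new $Q$ is compact, B1 holds with $\sigma_0=1/2$, and $M\ge I/2$ on the levels $n\ge2$.

On each level the sweep has norm less than 1, by finite dimensionality. As $n\to\infty$, the Gram matrix of the $a_i^{\otimes n}$, with one representative for each distinct line, tends to the identity. The matrix of the sweep in this basis is a polynomial in the Gram entries, and it vanishes when the lines are orthogonal. The norms of the sweeps therefore tend to 0. Their supremum $\beta$ is less than 1, which gives B2, and $\beta$ does not depend on $h$.

By (2.1), on the levels $n\ge2$ every $L_l$ satisfies $\|L_lx\|_M^2\le\frac12(1+\beta^2)\|x\|_M^2$. The number of entries of $\mathbf m$ tends to infinity as $h\to0$, so the norm of $L_{\mathbf m}$ on these levels tends to 0. Thus $\|L_{\mathbf m}\|_M<1/4$ for small $h$. Adding levels cannot decrease $\rho(L_1)$. ∎

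**Proof of part (ii).** Apply Lemma 5 to the three models of Lemma 6. The resulting schedules are accurate, fixed and unrestricted, respectively. Since $\varepsilon$ is of order $1/k$, we have $\delta\tau\le1/(ck^\gamma)$ for an absolute $c>0$ and all $k\ge k_0$. This gives (3.1), and Lemma 7 gives the Gaussian versions for $\gamma=3/2$ and $\gamma=2$.

By Proposition 1(iii), the count of the class is at most $N$. By Proposition 1(ii) and (iii), $\|L_1^{N_1}\|_M\le1/4$. Hence $\rho(L_1)^{N_1}<e^{-1}$, and (3.1) yields $N_1\ge ck^\gamma N$. ∎
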